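# The Group Dantzig Selector with Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations the group Dantzig selector needs when its groups are dummy-coded categorical features. For $d$ independent features with $k$ equally likely levels, $s$ of them relevant, we answer this up to absolute constants. The block $\ell_1$ and prediction bounds hold once $n\gtrsim sk+(s+k)\log d$, and below this order the estimation error is unbounded. The group restricted isometry condition requires $n\asymp k\log d+sk\log d/\log k$, and no arrangement of the levels removes the second term. Between the two thresholds we find the exact order of the worst-case $\ell_2$ error. It can exceed the familiar rate by a polynomial factor, and for $s\le k\le\log d$ no estimator avoids this loss. The main tool is a coupling that turns adversarially selected features back into independent ones.

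## 1 INTRODUCTION

A categorical feature enters a regression as a block of dummy variables, which should be kept or discarded together. This example motivates the group Lasso (Yuan and Lin, 2006). It is also the first example given by Liu, Zhang, Jiang and Liu (2010) for the *group Dantzig selector*, their grouped version of the estimator of Candès and Tao (2007). Liu et al. prove an $\ell_2$ bound under a group restricted isometry condition and a block $\ell_1$ bound under a coherence-type condition. When do these conclusions hold for dummy variables, and do they begin to hold at the same sample size?

For Gaussian designs there is nothing to separate. The group restricted isometry condition holds for $n\gtrsim s(k+\log d)$ (Eldar and Mishali, 2009; Huang and Zhang, 2010), and both bounds follow. A row of a dummy block, however, is determined by a single random symbol. The closest results for such blocks concern additive models. Wahl (2014) obtains group restricted isometry from $sk\log^4(dk\vee n)$ observations. Yao and Zhang (2020) obtain a compatibility condition under a requirement of similar product form. For sparse binary matrices, Berinde et al. (2008) prove $\ell_1$ guarantees without restricted isometry, but recovering $sk$ coefficients in this way takes order $sk\log(d/s)$ rows. These results leave open whether grouping removes the product $sk\log d$ from the sample size.

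In this paper we show that the answer depends on the conclusion sought. There are three thresholds.

| Property | Order of the sample size | If $s=k=\log d=T$ |
|---|---|---|
| block $\ell_1$ bound | $N_1=sk+(s+k)\log d$ | $T^2$ |
| usual $\ell_2$ bound | $N_2=N_1+\dfrac{\sqrt s\,k\log d}{\log(e+k/\sqrt s)}$ | $T^{5/2}/\log T$ |
| group restricted isometry | $N_3=k\log d+\dfrac{sk\log d}{\log k}$ | $T^3/\log T$ |

Our contributions are: (i) the threshold $N_1$, which contains the three pairwise products of $s,k,\log d$ but not their triple product; (ii) the threshold $N_3$, whose triple product is necessary for every assignment of levels; and (iii) the order of the $\ell_2$ error for all $n$ above a constant multiple of $N_1$, together with a lower bound for arbitrary estimators.

Section 2 fixes the model and Section 3 constructs the coupling. Sections 4 and 5 contain the $\ell_1$-theory and the $\ell_2$-theory. Section 6 concludes.

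## 2 BACKGROUND

Let $2\le k\le d$ and $s\le d$. The table $Z\in[k]^{n\times d}$ has independent uniform entries. Write $P$ for the uniform average on $[k]$ or $[k]^r$, and $\|f\|=(Pf^2)^{1/2}$. Let $\phi:[k]\to\mathbf R^{k-1}$ list an orthonormal basis of the centered functions. The design is $X=(X_1,\dots,X_d)$, where $X_j$ has rows $\phi(Z_{ij})^T/\sqrt n$. Its columns have squared norm one in expectation.

A coefficient block $h_j$ corresponds to the centered function $f_j=\langle\phi,h_j\rangle$, with $\|f_j\|=\|h_j\|_2$ and $\|f_j\|_\infty\le\sqrt k\|f_j\|$. Put $\|h\|_{2,1}=\sum_j\|h_j\|_2$ and $\|h\|_{2,\infty}=\max_j\|h_j\|_2$. For $v\in\mathbf R^n$, put $P_nv=n^{-1}\sum_iv_i$ and $\|v\|_n^2=P_nv^2$. Throughout,
$$L=\log d,\qquad m=n/k,\qquad \kappa=L/m .$$
The letters $c,C$ denote positive absolute constants that may change. *With high probability* means with probability at least $1-C/d$ over $Z$, so we may assume that $d$ is large.

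We observe $y=X\beta+\epsilon$, where $\beta$ is *$s$-sparse*: it is supported on a set $S$ of at most $s$ groups. The group Dantzig selector is any
$$\widehat\beta\in\arg\min\{\|b\|_{2,1}:\ \|X^T(y-Xb)\|_{2,\infty}\le\lambda\}.$$
Call $\lambda$ *admissible* if $\lambda\ge\|X^T\epsilon\|_{2,\infty}$. Then $\beta$ is feasible, and as in Liu et al. (2010) the error $h=\widehat\beta-\beta$ satisfies
$$\|h\|_{2,1}\le2\|h_S\|_{2,1},\qquad\|Xh\|_2^2\le2\lambda\|h\|_{2,1}.\tag{1}$$
The group restricted isometry coefficient $\delta_s$ is the maximum of $|\|Xh\|_2^2-1|$ over $s$-sparse unit vectors.

If $n\ge CkL$, Chernoff's bound shows that with high probability
$$\text{every level of every feature occurs at most }2m\text{ times}.\tag{2}$$
On this event $\|X_j\|^2\le2$. For $\epsilon\sim N(0,\sigma^2I)$ and $\lambda=3\sigma(\sqrt k+2\sqrt L)$, Gaussian concentration then makes $\lambda/2$ admissible with probability at least $1-1/d$.

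Besides symmetrization and contraction (Ledoux and Talagrand, 1991), we use two published inequalities. First, let $M$ have $N\ge2$ columns and independent centered Gaussian entries. Suppose the variances are at most one, with row sums at most $v_1$ and column sums at most $v_2$. By Cai, Han and Zhang (2022, Theorem 2.1),
$$\mathbf E\|M^TM-\mathbf EM^TM\|\le C\big(\sqrt{v_1v_2}+v_1+\sqrt{v_2\log N}+\log N\big).\tag{3}$$
Second, let $D$ be the supremum of a centered empirical mean of $n$ i.i.d. observations, over functions bounded by $B$ and of variance at most $v$. By Bousquet (2002), with probability at least $1-e^{-u}$,
$$D\le2\mathbf ED+C\sqrt{vu/n}+CBu/n.\tag{4}$$

We also use the Huber function $\rho(x)=\max_{|w|\le\tau}(2wx-w^2)$. It is convex, lies between $\min(x^2,\tau|x|)$ and $\min(x^2,2\tau|x|)$, and satisfies
$$\rho\Big(\sum_{i\le j}x_i\Big)\le j\sum_{i\le j}\rho(x_i),\qquad\rho(x+y)\le\rho(x)+\rho'(x)y+2\rho(y).\tag{5}$$
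Finally, *Abel summation* refers to the following fact. If $\sum_{l\le t}x_l\le Bt$ for every $t$ and $a_1\ge a_2\ge\dots\ge0$, then $\sum a_lx_l\le B\sum a_l$.

## 3 REPAIRING A SELECTED DESIGN

A fixed set of $cm$ features is well conditioned. A set chosen after looking at $Z$ need not be. But each choice carries only $\log d$ units of information, and we use this to repair the chosen features at small cost.

**Definition 1.** A table $Y\in[k]^{n\times r}$ is *$\delta$-regular* if, for every additive function $G(y)=c_0+\sum_{l\le r}g_l(y_l)$ and every $t>0$,
$$|P_nG(Y)^2-PG^2|\le\delta PG^2,\qquad P_n(G(Y)^2\wedge t)\ge P(G^2\wedge t)-\delta PG^2 .$$
Here $G(Y)\in\mathbf R^n$ lists the values of $G$ on the rows of $Y$.

**Lemma 1.** *Let $0<\delta<1$. If $m\ge C_\delta(r+\log k)$, a uniform table is $\delta$-regular with probability at least $7/8$.*

*Proof.* Put $\alpha=(r+\log k)/m\le1$ and $\Delta=\sup_{PG^2=1}|P_nG(Y)^2-1|$. We first show that $\mathbf E\Delta\le C\sqrt\alpha$.

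Center the $g_l$ and expand $G^2$. Let $n_{lz}$ be the level counts. The terms $g_l^2$ contribute at most $\max_{l,z}|n_{lz}/m-1|$, whose mean is at most $C\sqrt\alpha$ by Bernstein's inequality. The terms $c_0g_l$ contribute at most $2\sqrt{rk/n}$ in mean.

Let $e_{il}\in\mathbf R^{rk}$ be the indicator vector of $(l,Y_{il})$, and let $u_{il}=e_{il}-\mathbf Ee_{il}$. The remaining terms contribute at most $\|T\|/m$, where
$$T=\sum_i\sum_{l\ne l'}u_{il}u_{il'}^T=4\,\mathbf E_I\sum_i\Big(\sum_{l\in I}u_{il}\Big)\Big(\sum_{l\notin I}u_{il}\Big)^T$$
and $I$ is a uniform subset of $[r]$. For fixed $I$ the two families are independent. Symmetrize each in turn with standard Gaussian multipliers $\chi_{il}$. This gives $\mathbf E\|T\|\le C\mathbf E\|M_I^TM_{I^c}\|$, where $M$ has rows $\sum_l\chi_{il}e_{il}$.

The matrix $M_I^TM_{I^c}$ is a block of $M^TM-\mathbf E[M^TM\mid Y]$. Apply (3) conditionally on $Y$, with $v_1=r$ and $v_2=\max n_{lz}$. We obtain $\mathbf E\|T\|\le Cm\sqrt\alpha$, as claimed.

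Now let $\Delta_t=\sup_{PG^2=1}[P(G^2\wedge t)-P_n(G(Y)^2\wedge t)]$. Symmetrization, contraction for $x\mapsto x\wedge t$, and desymmetrization give $\mathbf E\Delta_t\le4\mathbf E\Delta+2/\sqrt n$. Independence gives $PG^4\le Ck$. Hence $P(G^2-t_*)_+\le\delta/4$ for some multiple $t_*\le Ck/\delta$ of $\delta/4$.

Apply (4) at all multiples of $\delta/4$ up to $t_*$, with $v=Ck$, $B=t_*$ and $u=C\log(k/\delta)$. Apply Markov's inequality to $\Delta$. For large $C_\delta$, with probability at least $7/8$, all these $\Delta_t$ and $\Delta$ are at most $\delta/2$. Rounding any other $t$ down to the grid loses at most $\delta/4$. □

For centered functions $f_l$, write $F(y)=\sum_lf_l(y_l)$ and $\Psi=\sum_lP\rho(f_l)$.

**Lemma 2.** *If $\Psi\le\tau^2$, then $P\rho(F)\ge c\Psi$. Moreover, $P_n\rho(F(Y))\ge c\Psi$ for every $\delta_0$-regular $Y$, where $\delta_0$ is an absolute constant.*

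*Proof.* Let $f_l'$ be an independent copy of $f_l$, and put
$$v_l(u)=1-|Pe^{\mathrm iuf_l}|^2=\mathbf E[1-\cos u(f_l-f_l')].$$
For $0\le u\le1/\tau$ we have $1-\cos ux\le2\rho(x)/\tau^2$, so $\sum_lv_l(u)\le8$. Therefore
$$P(1-\cos uF)\ge1-e^{-\sum_lv_l(u)/2}\ge c\sum_lv_l(u).$$
Since $\rho(x)\asymp\tau\int_0^{1/\tau}(1-\cos ux)u^{-2}du$, integration and Jensen's inequality give $P\rho(F)\ge c\sum_l\mathbf E\rho(f_l-f_l')\ge c\Psi$.

Fix $B\ge1$. For $t\ge\tau$ put
$$G_t=\sum_lf_l\mathbf 1\{|f_l|\le Bt\},\qquad e_t=\sum_lP(|f_l|>Bt).$$
Centering gives $|PG_t|\le\Psi/\tau$, so $PG_t^2\le\Psi+\sum_lPf_l^2\mathbf 1\{|f_l|\le Bt\}$. The functions $F$ and $G_t$ differ with probability at most $e_t$. By regularity applied to indicators, they differ on at most $2ne_t$ rows of $Y$. Thus
$$P_n(F(Y)^2\wedge t^2)\ge P(F^2\wedge t^2)-\delta_0PG_t^2-3t^2e_t .$$
Integrating with the identity $\rho(x)=\int_\tau^\infty(x^2\wedge t^2)\,\tau t^{-2}dt$ gives
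$$P_n\rho(F(Y))\ge P\rho(F)-\big(\delta_0(1+B)+3/B\big)\Psi .$$
Choose $B$ large and then $\delta_0$ small. □

**Definition 2.** Fix $\delta,\eta\in(0,1/2]$ and a table $W\in[k]^{n\times r}$. Given densities $q_{il}$ with respect to $P$ such that $q_{il}(W_{il})>0$, put
$$p_{il}=\Big(1-\frac1{q_{il}(W_{il})}\Big)_+,\qquad\omega_{il}=\|(1-q_{il})_+\|,\qquad D_l=\sum_i(p_{il}^2+\omega_{il}^2).$$
Form a random table $Y$ with independent cells. Keep $W_{il}$ with probability $(1-\eta)(1-p_{il})$, and otherwise draw from the density $\nu_{il}\propto\eta+(1-\eta)(1-q_{il})_+$. The densities are a *repair* of $W$ if $Y$ is $\delta$-regular with probability at least $1/2$ and
$$\sum_{l\le t}D_l\le16\,tL\qquad\text{for all }t\le r.\tag{6}$$

The next proof adapts the sequential coupling of Marton (1996). It matters that (6) holds for all initial segments at once.

**Lemma 3.** *Let $r\le d$ and $m\ge C_\delta(r+\log k)$. With probability at least $1-1/d$, every ordered list of $r$ distinct columns of $Z$ has a repair.*

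*Proof.* Suppose that failure has probability greater than $1/d$. Condition on failure, and let $W$ be the first list without a repair. The first $t$ columns of $W$ have density at most $d^{t+1}$ with respect to the uniform law, because there are at most $d^t$ choices of indices.

Reveal the cells of $W$ one at a time, column by column. Let $q_{il}$ be the conditional density of $W_{il}$ given the earlier cells. We show that these densities are a repair with positive probability, which is a contradiction.

Given the earlier cells of $W$ and $Y$, the density of $Y_{il}$ is
$$(1-\eta)\min(q_{il},1)+\eta+(1-\eta)(1-q_{il})_+=1 .$$
So $Y$ is uniform. By Lemma 1 and Markov's inequality, the regularity requirement fails with probability at most $1/4$ over $W$.

For $x\ge0$ we have
$$\sqrt x\,e^{(1-1/x)_+^2/8}\le\frac{1+x}2-\frac{(1-x)_+^2}8 .$$
For $x\le1$ this follows from $(1-\sqrt x)^2\ge(1-x)^2/4$. For $x\ge1$ it follows from $\log\frac{1+x}{2\sqrt x}\ge\frac12\big(\frac{x-1}{x+1}\big)^2$.

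Averaging this inequality at $x=q_{il}(z)$ shows that the running product of the factors $q_{il}(W_{il})^{-1/2}e^{(p_{il}^2+\omega_{il}^2)/8}$ is a nonnegative supermartingale. With probability at least $1/2$ it stays below $2$. On that event, $\sum_{l\le t}D_l\le8\log2+4(t+1)L\le16tL$ for every $t$. □

Let $h$ be $r$-sparse. List $r$ groups containing its support so that their norms satisfy $a_1\ge\dots\ge a_r$. Let $W$ and $f_1,\dots,f_r$ be the corresponding columns and functions, and fix a repair of $W$. Then $\|F(W)\|_n=\|Xh\|_2$. Put $A=\|h\|_{2,1}$ and define the *drift*
$$\mu_i=\sum_lp_{il}f_l(W_{il}).$$

**Lemma 4.** *Under (2), $F(Y)=(1-\eta)(F(W)-\mu)+\zeta+\xi$, where $\zeta$ is nonrandom and, for $0<\tau\le\infty$,*
$$P_n|\mu|\le CA\sqrt{L/n},\qquad\|\zeta\|_n\le C\eta^{-1}A\sqrt{L/n},$$
$$\mathbf EP_n\rho(\xi)\le C\eta\Psi+C\eta^{-1}\min\big(\tau A\sqrt{L/n},\ \sqrt\kappa\,\|h\|_2^2\big).$$

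*Proof.* Let $\pi_{il}\le\eta+p_{il}$ be the probability of redrawing a cell. The identity holds with $\xi=F(Y)-\mathbf EF(Y)$ and $\zeta_i=\sum_l\pi_{il}P(\nu_{il}f_l)$.

Since $Pf_l=0$, we have $|P(\nu_{il}f_l)|\le\omega_{il}a_l/\eta$. By (2) and Cauchy–Schwarz, both $P_n|\mu|$ and $\eta\|\zeta\|_n$ are therefore at most $\sum_la_l\sqrt{2D_l/n}$. By (6), $\sum_{l\le t}\sqrt{D_l}\le4t\sqrt L$. Abel summation gives the first two bounds.

Each $\xi_i$ is a sum of independent centered terms. Put $b_l=\rho(f_l)$. By (5) and Jensen's inequality,
$$\mathbf E\rho(\xi_i)\le8\sum_l\mathbf E\rho\big(f_l(Y_{il})-f_l(W_{il})\big)\le16\sum_l\pi_{il}\big[b_l(W_{il})+P(\nu_{il}b_l)\big].$$
We have $\pi_{il}\nu_{il}\le\eta+(1-q_{il})_++p_{il}/\eta$. Averaging over $i$, and using (2) and Cauchy–Schwarz again, gives
$$\mathbf EP_n\rho(\xi)\le C\eta\Psi+C\eta^{-1}\sum_l\|b_l\|\sqrt{D_l/n}.$$
Finally, $\|b_l\|\le\min(2\tau a_l,\sqrt k\,a_l^2)$. Apply Abel summation with each of these two weights. □

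Suppose now that $n\ge CkL$, and take $r=\min(d,\lfloor cm\rfloor)$ and $\delta=\delta_0$. If $\Psi\le\tau^2$, Lemma 2 gives $\mathbf EP_n\rho(F(Y))\ge c\Psi$. Insert Lemma 4, use (5), and absorb $C\eta\Psi$ by fixing $\eta$ small. With high probability, for all $r$-sparse $h$ and all $\tau$ with $\Psi\le\tau^2$,
$$\Psi\le C\Big[\|Xh\|_2^2+P_n\rho(\mu)+A^2L/n+\min\big(\tau A\sqrt{L/n},\ \sqrt\kappa\|h\|_2^2\big)\Big].\tag{7}$$

Sparsity is removed by Maurey's sampling argument, as in Oliveira (2016).

**Lemma 5.** *Assume (2). If a seminorm is at most $C\|Xh\|_2+\theta\|h\|_{2,1}$ on $r$-sparse vectors, then the same bound holds for all $h$ with $\theta$ replaced by $\theta+C\sqrt{k/n}$.*

*Proof.* We may assume $r<d$. Let $\tilde h$ be the average of $r$ independent vectors, each equal to the single block $Ah_j/\|h_j\|_2$ with probability $\|h_j\|_2/A$. Then $\mathbf E\tilde h=h$, $\|\tilde h\|_{2,1}=A$, and $\mathbf E\|X\tilde h\|_2^2\le\|Xh\|_2^2+2A^2/r$. Apply the hypothesis to $\tilde h$ and take expectations. □

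## 4 $\ell_1$-THEORY

Our first theorem locates the sample size at which the selector begins to work uniformly over sparse signals.

**Theorem 1.** *(block $\ell_1$ threshold) If $n\ge CN_1$, then with high probability, for every $s$-sparse $\beta$, every $\epsilon$ and every admissible $\lambda$,*
$$\|\widehat\beta-\beta\|_{2,1}\le Cs\lambda,\qquad\|X(\widehat\beta-\beta)\|_2\le C\sqrt s\,\lambda.\tag{8}$$
*If $4\le s\le\sqrt d$ and $n\le cN_1$, then with high probability, for every $\epsilon$ and every admissible $\lambda$, the error $\|\widehat\beta-\beta\|_{2,1}$ is unbounded over $s$-sparse $\beta$.*

*Proof.* Let $h\ne0$ be $r$-sparse, and let $|S|\le s$. Take $\tau=\sqrt{s+k}$ and scale $h$ so that $\Psi=s$. Since $\|f_l\|_\infty\le\tau a_l$, we have $P\rho(f_l)\ge\min(a_l^2,a_l)\ge a_l-1$. Thus $\|h_S\|_{2,1}\le2s$.

Put $x=\tau A\sqrt{L/(sn)}$. Since $P_n\rho(\mu)\le2\tau P_n|\mu|$, inequality (7) gives $s\le C(\|Xh\|_2^2+x\sqrt s+x^2)$. Hence $\sqrt s\le C(\|Xh\|_2+x)$. By homogeneity and Lemma 5, every vector $h$ satisfies
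$$\|h_S\|_{2,1}\le C\sqrt s\,\|Xh\|_2+C\sqrt{N_1/n}\,\|h\|_{2,1}.$$
For the error vector, the first inequality in (1) now gives $\|h\|_{2,1}\le C\sqrt s\|Xh\|_2$. The second gives (8).

For the converse, it suffices to find an $s$-sparse $\beta$ and a vector $\beta'$ with $X\beta'=X\beta$ and $\|\beta'\|_{2,1}<\|\beta\|_{2,1}$. When the truth is $t\beta$, the vector $t\beta'$ is feasible, so the error grows at least linearly in $t$. We distinguish cases by the largest term of $N_1$.

*The largest term is $sk$.* Then $n<s(k-1)$, so $X$ has an $s$-sparse null vector. Take $\beta'=0$.

*The largest term is $kL$.* Then $k\ge4$ and $m\le L/8$. A feature misses both levels 1 and 2 with probability $(1-2/k)^n\ge e^{-4m}\ge d^{-1/2}$. With high probability some feature does so, and the contrast between these levels is a null vector.

*The largest term is $sL$.* We use the packing argument of Foucart et al. (2010). If no pair $\beta,\beta'$ exists, the quotient norm $v\mapsto\min\{\|b\|_{2,1}:Xb=v\}$ assigns the value $\|b\|_{2,1}$ to $Xb$ for every $s$-sparse $b$.

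Let $u=\lfloor s/2\rfloor$. The Gilbert–Varshamov bound gives $d^{cu}$ sets of $u$ features with pairwise intersections at most $u/2$. For each set, put $1/u$ in the first coordinate of its groups. The images are 1-separated unit vectors in a normed space of dimension at most $n$. Hence $d^{cu}\le3^n$, which is impossible for $n\le cN_1$ with $c$ small. □

The Gaussian sample size $s(k+\log d)$ thus needs exactly one correction, the term $k\log d$ required to observe all the levels. For moderate $k$, a simpler argument extends the upper bound to arbitrary bases.

**Proposition 1.** *Let the observations be i.i.d., with independent features of arbitrary distribution. Suppose group $j$ is generated by a centered orthonormal system $\phi_j$ with $\|\phi_j(\cdot)\|_2^2\le k$. Then (8) holds with high probability if $n\ge C(N_1+k^2)$.*

*Proof.* Keep $\tau=\sqrt{s+k}$. Scale a vector in the cone of (1) so that $\|h_S\|_{2,1}=2s$. Then $A\le4s$ and, as above, $\Psi\ge s$. The first part of Lemma 2 uses only independence. Applied to the multiple of $h$ with $\Psi=s$, it gives $P\rho(F)\ge cs$.

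By (4) and a union bound, the largest Euclidean norm of the Rademacher averages of the $\phi_j$ has mean at most $C\sqrt{(k+L)/n}$. Use contraction, and then (4) with $v=C\tau^2s^2$ and $B=C\tau s\sqrt k$. With high probability,
$$\sup_{A\le4s}(P-P_n)\rho(F)\le C\tau s\sqrt{(k+L)/n}=Cs\sqrt{(N_1+k^2)/n}.$$
So $\|Xh\|_2^2\ge cs$, and (1) gives (8). □

This covers trigonometric additive models, for example. For categorical features the coupling removes the term $k^2$, which dominates when $k\gg s+\log d$.

## 5 $\ell_2$-THEORY

The $\ell_2$ results need a finer bound on the drift. Assume $\kappa\le1$ and put $K=\lceil3+\log(1/\kappa)\rceil$, so that $K\kappa\to0$ as $\kappa\to0$.

**Lemma 6.** *Fix $e\le\Lambda\le\sqrt{e^2+k}$ and an integer $1\le b\le\min(\log\Lambda,L/\log k)$. Put $\Theta=\sqrt{K\kappa}\,\|h\|_2+A\sqrt{\Lambda bL/n}$. With high probability, for every $h$ and repair as in Section 3, every $w\in\mathbf R^n$, and every set $R$ of at most $L$ rows,*
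$$P_n(w\mu)\le C\Theta\|w\|_n+\frac{C\kappa A\|w\|_\infty}{\sqrt{kb\log\Lambda}},\qquad\|\mu\mathbf 1_R\|_n\le C\Theta+CA\sqrt{\frac\kappa{\log\Lambda}} .$$

*Proof.* Choose $t$ distinct features and mark $b$ levels of each. The number $n_i$ of marked cells in row $i$ is binomial with mean $v=bt/k$. Let $o_i=(n_i-K-\lfloor\Lambda v\rfloor)_+$. Since $\mathbf E[n_i\Lambda^{n_i}]\le v\Lambda e^{\Lambda v}$,
$$\mathbf E\Lambda^{o_i}\le1+\Lambda^{1-K-\Lambda v}\,\mathbf E[n_i\Lambda^{n_i}]\le1+v\Lambda^{2-K}\le e^{tL/n}.$$
There are at most $(dk^b)^t\le d^{2t}$ choices. By Markov's inequality, with high probability all $t$ and all choices satisfy
$$\sum_io_i\le5tL/\log\Lambda.\tag{9}$$

Given $w$, assign mass $w_i^2$ to each cell in row $i$. In each column of $W$, mark the $b$ levels of largest total mass. Call the first $K$ marked cells of each row *early*. Let $U_l$ be the early mass in column $l$, so that $\sum_lU_l\le K\|w\|_2^2$.

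Fix $t$ and consider the first $t$ columns. Call the next $\lfloor\Lambda bt/k\rfloor$ marked cells of each row *ordinary*, and the remaining marked cells *late*. Let $V_l$ be the ordinary mass and $E_l$ the number of late cells in column $l$. By construction and (9),
$$\sum_{l\le t}V_l\le\frac{\Lambda bt}k\|w\|_2^2,\qquad\sum_{l\le t}E_l\le\frac{5tL}{\log\Lambda}.\tag{10}$$

An unmarked level has at most $1/b$ times the marked mass. So after the late cells are removed, every level of column $l$ has mass at most $U_l+V_l+\|w\|_\infty^2E_l/b$. Define
$$\Gamma_l=\frac1{\sqrt k\,a_l}\sum_ip_{il}|w_if_l(W_{il})|,$$
with $\Gamma_l=0$ if $a_l=0$. Use $p_{il}\le1$ on the late cells and Cauchy–Schwarz on the others:
$$\Gamma_l\le\sqrt{D_lU_l}+\sqrt{D_lV_l}+\|w\|_\infty\big(\sqrt{D_lE_l/b}+E_l\big).$$
By (6), (10) and $b\le\log\Lambda$,
$$\sum_{l\le t}\big(\Gamma_l-\sqrt{D_lU_l}\big)\le Ct\Big(\sqrt{\Lambda bL/k}\,\|w\|_2+\frac{L\|w\|_\infty}{\sqrt{b\log\Lambda}}\Big).$$
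The summands on the left do not depend on $t$, so Abel summation applies. Also,
$$\sum_la_l\sqrt{D_lU_l}\le\Big(\sum_la_l^2D_l\Big)^{1/2}\Big(\sum_lU_l\Big)^{1/2}\le4\sqrt{KL}\,\|h\|_2\|w\|_2 .$$
Since $P_n(w\mu)\le(\sqrt k/n)\sum_la_l\Gamma_l$, the first claim follows.

For the second, take $w=\mathbf 1_R$ and let $x_l$ be the largest mass of a level in column $l$. Then $\|\mu\mathbf 1_R\|_2\le\sum_la_l\sqrt{kx_l}$ and $x_l\le U_l+V_l+E_l$. By (10),
$$\sum_{l\le t}(\sqrt{x_l}-\sqrt{U_l})\le t\sqrt{\Lambda bL/k+5L/\log\Lambda}.$$
Conclude by Abel summation and $\sum_la_l\sqrt{U_l}\le\sqrt{KL}\|h\|_2$. □

### 5.1 The group restricted isometry condition

**Theorem 2.** *(isometry threshold) For $0<\delta<1$ and $n\ge C_\delta N_3$, we have $\delta_s\le\delta$ with high probability. Conversely, let $4\le s\le\sqrt d$. If $n\le cN_3$, then $\delta_s\ge1$ with high probability. If $n\le cskL/\log k$, then $\delta_s\ge1$ for every table $Z$.*

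*Proof.* Use repairs with $r=s$, taking both parameters in Definition 2 equal to a small $\eta$. Let $h$ be an $s$-sparse unit vector, and put $B=\sqrt{K\kappa}+\sqrt{s\kappa/\log k}$.

Apply Lemma 6 with $b=1$, $\Lambda=\sqrt{e^2+k}$, $R=\{i:\mu_i^2>\|\mu\|_2^2/L\}$ and $w=\mu\mathbf 1_{R^c}$. Here $\|w\|_\infty\le\sqrt{k/\kappa}\,\|\mu\|_n$, so
$$\|\mu\|_n^2=P_n(w\mu)+\|\mu\mathbf 1_R\|_n^2\le CB\|\mu\|_n+CB^2 .$$
Thus $\|\mu\|_n\le CB$. Now use Lemma 4 with $\tau=\infty$. Some realization of $Y$ is $\eta$-regular and has $\|\xi\|_n^2\le3\mathbf E\|\xi\|_n^2$. Consequently
$$\big|\|Xh\|_2-1\big|\le C\big(\sqrt\eta+B/\eta+\kappa^{1/4}/\sqrt\eta\big).$$
Choose $\eta$ small and then $n/N_3$ large.

The deterministic bound is a pigeonhole argument of the kind used for sparse matrices by Nelson and Nguyen (2013). Put
$$t=\min\big\{\lceil m\rceil,\ \max(1,\lfloor L/(2\log(ek))\rfloor)\big\}.$$
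Every feature has a level that occurs at least $\lceil m\rceil$ times. If $t\ge2$, it is therefore constant on a random set of $t$ rows with probability at least $\binom{\lceil m\rceil}t/\binom nt\ge(ek)^{-t}\ge d^{-1/2}$. So there are $t$ rows on which $s$ features are constant. This is trivial if $t=1$.

For each of these features, take the centered unit function whose value at the repeated level is $\sqrt{k-1}$. This gives $1+\delta_s\ge ts(k-1)/n\ge ts/(2m)$. The right side is at least 2 if $t=\lceil m\rceil$. Otherwise $t\ge cL/\log k$, and it is at least 2 under the stated bound on $n$.

This also proves the converse when $s\ge\log k$. When $s<\log k$, we have $N_3\le2kL$, and the missing levels in the proof of Theorem 1 give $\delta_s\ge1$. □

The hypothesis of the $\ell_2$ theorem of Liu et al. (2010) implies $\delta_s<1$ and follows from $\delta_{3s}<1/2$. Its threshold is therefore of order $N_3$. Up to the factor $\log k$, it requires the full product $sk\log d$.

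### 5.2 The $\ell_2$ error

Put $\gamma=\kappa/\log(e+k\kappa)$.

**Theorem 3.** *($\ell_2$ bound) Let $n\ge CN_1$. With high probability, for every $s$-sparse $\beta$, every $\epsilon$ and every admissible $\lambda$,*
$$\|\widehat\beta-\beta\|_2\le C(\sqrt s+s\gamma)\lambda .$$
*If also $4\le s\le\sqrt d$, then with high probability, for every $\lambda>0$, there is an $s$-sparse $\beta$ with $\|\beta\|_2\ge c(\sqrt s+s\gamma)\lambda$ such that $\widehat\beta=0$ whenever $\lambda/2$ is admissible.*

*Proof.* Put $\bar\gamma=\gamma+\sqrt{(k+L)/n}$. In Lemma 6 take $\Lambda=\sqrt{e^2+k\kappa}$ and $b=\lfloor\min(\log\Lambda,L/\log k)\rfloor$. Then
$$\frac{\Lambda bL}n\le\frac{C\Lambda^2L}{n\log^2\Lambda}\le C\bar\gamma^2,\qquad\frac{\kappa^2}{b\log\Lambda}\le C\gamma^2+\frac{2\kappa\log k}{m\log\Lambda}\le C\bar\gamma^2 .$$
The last step uses $\log k\le2\log\Lambda+\log(1/\kappa)$.

Let $h$ be an $r$-sparse unit vector, with $r$ as in (7), and take $\tau=\sqrt k$. Then $\Psi=1$. The variational definition of $\rho$ and Lemma 6 give $P_n\rho(\mu)\le C(K\kappa+\bar\gamma^2A^2+\bar\gamma A)$. Since $\kappa$ is small, (7) yields $1\le C(\|Xh\|_2+\bar\gamma A)$. By Lemma 5, every $h$ satisfies
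$$\|h\|_2\le C\|Xh\|_2+C\bar\gamma\|h\|_{2,1}.\tag{11}$$
Together with (8) and $\bar\gamma\le\gamma+s^{-1/2}$, this proves the upper bound.

For the lower bound we need a large $s$-sparse $\beta$ with $\|X^TX\beta\|_{2,\infty}\le\lambda/2$, since zero is then feasible. We use matching pursuit (Mallat and Zhang, 1993).

Start from $\beta^0$ with $\|X\beta^0\|_2\le z$, and fix $\lambda_0>0$. While the current vector $\beta$ has a block $g=X_j^TX\beta$ of norm above $\lambda_0$, subtract $g/2$ from $\beta_j$. Each step lowers $\|X\beta\|_2^2$ by at least $\|g\|_2^2/2$. The total correction $u$ therefore involves at most $2z^2/\lambda_0^2$ groups, and
$$\|u\|_{2,1}\le z^2/\lambda_0,\qquad\|Xu\|_2\le2z,\qquad\|X^TX(\beta^0+u)\|_{2,\infty}\le\lambda_0.\tag{12}$$
We then multiply $\beta^0+u$ by $\lambda/(2\lambda_0)$.

First put unit vectors in $\lfloor s/2\rfloor$ groups, with signs chosen so that $\|X\beta^0\|_2^2\le s$. With $\lambda_0=4$, at most $s/8$ groups change. This gives the lower bound $c\sqrt s\lambda$.

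It remains to treat $\gamma\sqrt s\ge C_1$, with $C_1$ large. In this case $s$, $k\kappa=\kappa^2n/L\ge s\gamma^2$, and $m\gamma\ge s\gamma$ are all large. Define
$$x_j=\big(\mathbf 1\{Z_{ij}=1\}-\mathbf 1\{Z_{ij}=2\}\big)_{i\le n}.$$
The vector $x_j/\sqrt{2m}$ is the image of a unit vector in group $j$, which we call its *contrast*.

Split the features into $\lfloor d^{1/8}\rfloor$ disjoint batches of size $\lfloor d^{7/8}\rfloor$. In a batch, label one feature 0 and let $B$ be the support of $x_0$. With probability at least $0.9$, its size $N$ lies in $[m,4m]$. Condition on such an $x_0$.

Put $t=\lfloor m\gamma/16\rfloor$. Say that feature $j$ *matches* if $x_j=x_0$ on exactly $t$ rows of $B$ and $x_j=0$ on the rest of $B$. This has probability
$$\binom Ntk^{-t}(1-2/k)^{N-t}\ge(k\kappa)^{-t}e^{-16L/(k\kappa)}\ge d^{-1/8}.$$
So with probability at least $0.9$ the batch contains $s'=\lfloor s/2\rfloor-1$ matches. Given which features match, their vectors are independent, with mean $(t/N)x_0$ and expected squared norm at most $3m$. Summing over the first $s'$ matches,
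$$\mathbf E\Big\|x_0-\frac N{ts'}\sum_jx_j\Big\|_2^2\le\frac{Cm}{s\gamma^2}.$$
With probability at least $1/2$, the batch therefore supplies an $(s/2)$-sparse $\beta^0$ with $\|\beta^0\|_2\ge1$ and $\|X\beta^0\|_2\le z:=C_2/(\gamma\sqrt s)$. With high probability some batch does.

Take $\lambda_0=C_3z/\sqrt s$. For large $C_3$, the correction involves at most $s/2$ groups. By (11) and (12),
$$\|u\|_2\le CC_2(1/C_1+1/C_3)\le1/2 .$$
Thus $\|\beta^0+u\|_2\ge1/2\ge cs\gamma\lambda_0$, as required. □

The condition $s\gamma\lesssim\sqrt s$ is equivalent to $n\gtrsim\sqrt s\,kL/\log(e+k/\sqrt s)$. So in the range $n\ge CN_1$, the usual bound of order $\sqrt s\lambda$ holds exactly when $n\gtrsim N_2$. We next show that the loss below $N_2$ can be a feature of the statistical problem itself.

**Theorem 4.** *(arbitrary estimators) Let $\epsilon\sim N(0,\sigma^2I)$, $n\ge CN_1$, $s\le d^{1/8}$ and $\sqrt s\,\kappa/\log k\ge C$. With high probability the design is such that*
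$$\inf_{\tilde\beta}\ \sup_{\beta\ s\text{-sparse}}\ \mathbf P_\epsilon\Big(\|\tilde\beta-\beta\|_2\ge c\,\sigma\sqrt L\,\frac{s\kappa}{\log k}\Big)\ge\frac14 .$$

*Proof.* Use the same batches, and the same $x_0$ and $B$. The hypotheses make $k\kappa$ and $L/\log k$ large. Cut $B$ into $u=\lceil N/t\rceil$ pieces of size at most $t=\lfloor L/(16\log k)\rfloor$. Give each piece $H=\lfloor(s-1)/u\rfloor\ge cs\kappa/\log k$ *slots*.

For each slot form two pools of $J=\lceil\sqrt d\rceil$ features. In the first, $x_j=x_0$ on the slot's piece and $x_j=0$ on the rest of $B$. In the second, $x_j=0$ on all of $B$. In both, require $\|x_j\mathbf 1_{B^c}\|_2^2\le4m$.

A feature qualifies for a given pool with probability at least $d^{-1/8}/2$. Reserve a separate set of at least $d^{3/4}/3$ features for each pool. By Chernoff's bound, all pools are filled with probability at least $0.9$. Given which features qualify, their restrictions to $B^c$ are i.i.d., with the same law in every pool.

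Put $\alpha=\sigma\sqrt L/4$ and define two priors. The first independently picks a uniform member of each first pool and puts $\alpha$ on its contrast. It also puts $-H\alpha$ on the contrast of feature 0. The second does the same with the second pools and puts zero on feature 0. Both are supported on $s$-sparse vectors, and under both $X\beta$ vanishes on $B$.

Under either prior, the law of $y$ is $\mathcal N=N(0,\sigma^2I)$ convolved with $uH$ empirical measures. Each such measure $\widehat{\mathcal L}$ consists of $J$ independent draws from one law $\mathcal L$, supported in the ball of radius $\sqrt2\alpha$.

We compare these laws by soft covering, an idea going back to Wyner (1975). The likelihood ratio of $N(v,\sigma^2I)$ has second moment $e^{\|v\|_2^2/\sigma^2}$ under $\mathcal N$. By Cauchy–Schwarz,
$$\mathbf E\|\mathcal N*\widehat{\mathcal L}-\mathcal N*\mathcal L\|_{TV}\le\big(e^{2\alpha^2/\sigma^2}/J\big)^{1/2}\le d^{-3/16}.$$
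Replace the empirical measures by $\mathcal L$ one at a time. Convolution contracts total variation, so the two laws of $y$ have expected distance at most $2sd^{-3/16}\le2d^{-1/16}$.

With high probability, some batch therefore gives two priors whose laws of $y$ are within distance $1/2$. Their coefficients on feature 0 differ by $H\alpha$. Under one of them, any estimator errs by at least $H\alpha/2$ with probability at least $1/4$. □

Suppose $s\le k\le\log d$ and $\gamma\sqrt s\ge C$. Then $k\kappa\ge\sqrt k$, so $\gamma\asymp\kappa/\log k$. The tuning of Section 2 has $\lambda\asymp\sigma\sqrt L$, and Theorems 3 and 4 match. The group Dantzig selector is thus minimax optimal in this range, at a rate $\gamma\sqrt s$ times the usual one. For $s=k=\log d=T$ and $n=CT^2$, this factor is of order $\sqrt T/\log T$.

## 6 Conclusions

Categorical features separate the two theories of the group Dantzig selector. Block $\ell_1$ estimation and prediction keep the benefit of grouping, with only the additional cost $k\log d$. Estimation in $\ell_2$ at the usual rate can need polynomially more observations, and group restricted isometry needs more still.

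Our sharp results assume independent features with equally likely levels. We have not determined the minimax $\ell_2$ rate for $k\gg\log d$, or whether the term $k^2$ in Proposition 1 can be removed for every basis.
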